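\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\let\Re\relax
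\let\Im\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sing}{s}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Cov}{Cov}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Universality of spectral gaps for driven\\ exclusion processes with parabolic flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lattice gases on a ring of $n$ sites, at densities bounded away from $0$ and $1$. The generator is assumed to be non-degenerate and to differ from $m>0$ times that of the totally asymmetric simple exclusion process (TASEP) by a sum of bounded local terms, each preserving the uniform measure. For translation invariant finite-range rates with Bernoulli invariant measures, such a decomposition exists whenever the flux is $m\rho(1-\rho)$. The class contains all irreducible finite-range exclusion processes with positive drift, as well as non-attractive and disordered models.

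We prove that at times of order $n^{3/2}$ and beyond, the transition semigroup differs from that of TASEP run at speed $m$ by $o(1)$ in the operator norm on $L^2$. The eigenvalues within distance $O(n^{-3/2})$ of the imaginary axis therefore agree with those of the sped-up TASEP up to $o(n^{-3/2})$. In particular, the spectral gap is of exact order $n^{-3/2}$, and it is asymptotic to $m$ times the gap of TASEP. Integrability is used only for TASEP itself. The comparison rests on a correlation inequality for gradients of the forward and backward semigroups, and on analytic continuation in the generator.

\par\vspace\baselineskip
\noindent\textbf{Keywords:} Spectral gap; non-reversible; relaxation time; exclusion process; KPZ universality.\par
\noindent\textbf{MSC Subject Classification:} 60J27, 60K35, 47D07, 82C22.
\end{abstract}

\section{Introduction}

Let $\cL$ be the generator of an irreducible Markov chain on a finite set $S$ with invariant probability measure $\mu$, and let $P_t=e^{t\cL}$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, $\norm{\cdot}$ for the norm and the operator norm, and $L^2_0(\mu)$ for the functions of mean zero. Two basic measures of the speed of convergence are the \emph{spectral gap} and the \emph{relaxation time},
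\[
\gap(\cL)=\min\{-\Re\lambda:\lambda\in\spec(\cL)\setminus\{0\}\},\qquad
t_\rel(P)=\inf\{t:\norm{P_t|_{L^2_0(\mu)}}\le 1/e\}.
\]
One always has $\gap(\cL)\ge 1/t_\rel(P)$, with equality under reversibility.

Building on work of Chatterjee \cite{Cha}, Eberle and L\"orler \cite{EL} showed that $1/t_\rel(P)$ is equivalent to the singular value gap $\sing(\cL^{(2)})$ of the two-point motion, that is, to the smallest singular value of $\cL^{(2)}=\cL\otimes I+I\otimes\cL$ on $L^2_0(\mu\otimes\mu)$. They used this to prove that non-reversibility improves the order of the relaxation time for lifted random walks and related processes. Their criterion bounds the spectral gap from below only. Upper bounds are a different problem, since a slowly relaxing observable of a non-normal generator need not come from an eigenvalue. For the same reason, two generators with comparable relaxation times can have unrelated spectra.

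Here we address both problems for a classical example of acceleration by non-reversibility.

\begin{example}[Exclusion processes on a ring]\label{ex:aep}
Place $k=\rho n$ particles on $\Z_n=\Z/n\Z$. Each attempts a jump of size $z$ at rate $p(z)$, and jumps to occupied sites are suppressed. Suppose that $p$ has finite support generating $\Z$, and that $m=\sum_zzp(z)>0$. The symmetrised generator has a gap of order $n^{-2}$. For nearest-neighbour jumps (ASEP), Bethe ansatz computations by Gwa and Spohn \cite{GS}, Kim \cite{Kim}, and Golinelli and Mallick \cite{GM} predict
\begin{equation}\label{eq:prediction}
\gap(\cL)\ \sim\ 6.509\ldots\times 2m\sqrt{\rho(1-\rho)}\;n^{-3/2}.
\end{equation}
The exponent $3/2$ is the dynamical exponent of the Kardar--Parisi--Zhang (KPZ) class. Universality suggests that for every $p$, the gap has this order and depends on $p$ only through $m$. For general $p$, however, no Bethe ansatz is available.
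\end{example}

We prove these two assertions. Let $\cT$ be the generator of TASEP, which is the case $p=\delta_1$, and let $Q_t=e^{t\cT}$. Under the assumptions of Section~\ref{ssec:main}, which cover Example~\ref{ex:aep} when $\rho$ stays away from $0$ and $1$, Theorems~\ref{thm:norm} and~\ref{thm:spec} state that as $n\to\infty$,
\[
\sup_{t\ge\tau n^{3/2}}\norm{P_t-Q_{mt}}\to0\quad\text{for every }\tau>0,\qquad
\gap(\cL)\ \sim\ m\gap(\cT)\ \asymp\ n^{-3/2}.
\]
The whole low-lying spectrum is universal in the same sense. We do not compute the numerical constant in \eqref{eq:prediction}, and we do not treat lattice gases whose flux is not a parabola.

The closest rigorous results are the following. Schmid and Sly \cite{SS} determined the order of the mixing time of TASEP on the ring; we use their upper bound. Baik and Liu \cite{BL} and Baik, Liao and Liu \cite{BLL} found the limit of the height function of TASEP at times of order $n^{3/2}$. Aggarwal, Corwin and Schmid \cite{ACS} proved convergence to the same limit for ASEP, for a class of initial data. For exclusion processes on the line, see \cite{QS,DZ}. Convergence in law of height functions does not by itself control operator norms or eigenvalues. We are not aware of an earlier proof that the gap has order $n^{-3/2}$ for a non-integrable exclusion process, or of a rigorous proof of the proportionality to $m$ in \eqref{eq:prediction} for ASEP.

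The proof has three parts. First, an energy estimate bounds $P_tf-Q_{mt}f$ by the amount of $L^2$ norm dissipated up to time $t$. This compares the relaxation times up to constants. The underlying sector condition goes back to Varadhan \cite{Var}. It was used to compare resolvents of exclusion processes by Sethuraman \cite{Set} and Quastel and Valk\'o \cite{QV}, and the idea of comparing transition probabilities with TASEP through Duhamel's formula is due to Quastel and Sarkar \cite{QS}.

Second, we show that on macroscopic observables the error in Duhamel's formula is $o(1)$. This is the main new step. The error pairs a gradient of the forward semigroup with a gradient of the backward one. For ASEP, one of them is an increasing function of the configuration and the other is decreasing, so the FKG inequality bounds the pairing. This monotonicity is related to the microscopic concavity of Bal\'azs and Sepp\"al\"ainen \cite{BS}; we derive it from the Temperley--Lieb structure of the generator \cite{ADHR}. We then sandwich an open set of order-preserving generators between two ASEPs, and reach the remaining generators by analytic continuation.

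Third, we show that TASEP maps all of $L^2(\mu)$ close to macroscopic observables, uniformly in $n$. For this we estimate the transition formula of \cite{BL} by means of a random walk on a cylinder, in the spirit of the hitting representations in \cite{MQR,BLL}. The resulting compactness turns weak convergence into norm convergence, and norm convergence into convergence of eigenvalues.

Section~\ref{sec:results} contains the statements and Section~\ref{sec:examples} the examples. The proofs are in Sections~\ref{sec:proofs}--\ref{sec:proofsexamples}.

\section{Comparison with TASEP}\label{sec:results}

\subsection{Universality of semigroups and spectra}\label{ssec:main}

Fix $\rho_0>0$, and let $k=k(n)$ satisfy $\rho=k/n\in[\rho_0,1-\rho_0]$. Let $\mu$ be the uniform distribution on $S=\{\eta\in\{0,1\}^{\Z_n}:\sum_x\eta_x=k\}$. We write $\eta^{x,y}$ for $\eta$ with the values at $x$ and $y$ exchanged, and set
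\[
\cT_{x,y}f(\eta)=\eta_x(1-\eta_y)\bigl(f(\eta^{x,y})-f(\eta)\bigr),\qquad \nabla_x=\cT_{x,x+1},\qquad \cT=\sum_x\nabla_x .
\]
The adjoint $\cT^*$ generates TASEP with jumps to the left. The symmetric exclusion process has generator $\cS=\cT+\cT^*$ and Dirichlet form
\[
\E(g,f)\ =\ -\langle g,\cS f\rangle\ =\ \sum_x\langle\nabla_xg,\nabla_xf\rangle .
\]
We abbreviate $\E(f)=\E(f,f)$.

\begin{definition}
A \emph{local operator} on an interval $I\subset\Z_n$ is a real matrix indexed by $\{0,1\}^I$ that only connects configurations with the same number of particles. It acts on functions on $S$ through the coordinates in $I$. It is \emph{balanced} if all its row sums and column sums vanish.
\end{definition}

We consider Markov generators $\cL=\cL_n$ on $S$ for which there are constants $m,a,R,K_0>0$, independent of $n$, such that the following hold.
\begin{enumerate}
\item[(A)] $\cL=m\cT+\cB$ with $\cB=\sum_x\cB_x$, where $\cB_x$ is a balanced local operator on $\{x+1,\dots,x+R\}$ with entries bounded by $K_0$ in modulus.
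\item[(B)] $\langle f,-\cL f\rangle\ge a\,\E(f)$ for all $f\colon S\to\R$.
\end{enumerate}
Then $\mu$ is the unique invariant probability measure. The operators $\cB_x$ need not be small, need not be Markov generators, and need not be translates of each other. Negative drift reduces to this setting by reflection. Throughout, $n$ is large, and $c,C>0$ depend only on $\rho_0,m,a,R,K_0$ unless stated otherwise.

\begin{theorem}\label{thm:norm}
Assume (A) and (B). Then for every $\tau>0$,
\[
\lim_{n\to\infty}\ \sup_{t\ge\tau n^{3/2}}\norm{P_t-Q_{mt}}\ =\ 0 .
\]
\end{theorem}

\begin{theorem}\label{thm:spec}
Assume (A) and (B).
\begin{enumerate}[(i)]
\item It holds $cn^{-3/2}\le 1/t_\rel(P)\le\gap(\cL)\le Cn^{-3/2}$, and
\[
\lim_{n\to\infty}\frac{\gap(\cL)}{\gap(\cT)}\ =\ \lim_{n\to\infty}\frac{\sing(\cL^{(2)})}{\sing(\cT^{(2)})}\ =\ m .
\]
\item For every continuous $\varphi\colon\C\to\R$ with compact support,
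\[
\lim_{n\to\infty}\ \sup_{\theta\in\R}\ \biggl|\sum_{\lambda\in\spec(\cL)}\varphi(n^{3/2}\lambda-i\theta)-\sum_{\lambda\in\spec(m\cT)}\varphi(n^{3/2}\lambda-i\theta)\biggr|\ =\ 0 ,
\]
where eigenvalues are counted with algebraic multiplicity.
\end{enumerate}
\end{theorem}

\begin{remark}
The uniformity in $\theta$ is relevant because for $\rho\ne1/2$, slow modes travel around the ring in a time of order $n$. Their frequencies are thus much larger than their decay rates.
\end{remark}

The next three subsections state the ingredients of the proof.

\subsection{Comparison of relaxation times}\label{ssec:energy}

\begin{lemma}\label{lem:energy}
Let $\cL,\cL'$ be Markov generators on a finite set with the same invariant probability measure, and with semigroups $P,P'$. Suppose that
\[
\langle g,(\cL-\cL')f\rangle^2\ \le\ K\,\langle f,-\cL f\rangle\,\langle g,-\cL'g\rangle\qquad\text{for all real }f,g.
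\]
Then $\norm{P_tf-P'_tf}^2\le\frac K4(\norm f^2-\norm{P_tf}^2)$ and $t_\rel(P)\le(4+2K)\,t_\rel(P')$.
\end{lemma}

\subsection{Comparison of macroscopic observables}\label{ssec:weak}

Let $\norm{\nabla f}_\infty=\max_{x,\eta}|\nabla_xf(\eta)|$. The macroscopic observables are the real functions in
\[
\cF_K\ =\ \bigl\{f:\ \norm f_\infty\le K,\ \norm{\nabla f}_\infty\le Kn^{-3/2}\bigr\},
\]
with $K$ independent of $n$. For $z\ge0$, let $\cA_z=\cT+z\cS$. This is the generator of ASEP with drift one.

\begin{theorem}\label{thm:weak}
\begin{enumerate}[(i)]
\item For all $z,t\ge0$ and $f,g\colon S\to\R$,
\begin{align}
|\langle g,(e^{t\cA_z}-Q_t)f\rangle|\ &\le\ znt\,\norm{\nabla f}_\infty\norm{\nabla g}_\infty,\label{eq:asep}\\
\norm f^2-\norm{Q_tf}^2\ &\le\ Cn^{3/2}t\,\norm{\nabla f}_\infty^2.\label{eq:shorttime}
\end{align}
\item Assume (A) and (B). Then for all $K,L>0$,
\[
\lim_{n\to\infty}\ \sup_{t\le Ln^{3/2}}\ \sup_{f,g\in\cF_K}|\langle g,(P_t-Q_{mt})f\rangle|\ =\ 0 .
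\]
\end{enumerate}
\end{theorem}

\subsection{Two properties of TASEP}\label{ssec:tasep}

A \emph{labelling} of $\eta\in S$ is an increasing enumeration $X=(X_j)_{j\in\Z}$ of the occupied sites of its periodic extension to $\Z$. Thus $X_{j+k}=X_j+n$. Two labellings of $\eta$ differ by a power of the \emph{relabelling} $(X_j)\mapsto(X_{j+1})$. Minimising over labellings $X$ of $\eta$ and $X'$ of $\eta'$, we define the metrics
\[
d_\infty(\eta,\eta')=n^{-1/2}\min\max_j|X_j-X'_j|,\qquad d_1(\eta,\eta')=n^{-3/2}\min\sum_{j=1}^k|X_j-X'_j| .
\]
Let $q_t$ be the transition function of TASEP.

\begin{theorem}\label{thm:feller}
For all $\tau,\eps>0$ there is $\delta>0$ such that for large $n$, all $t\ge\tau n^{3/2}$ and all $\eta,\eta'\in S$,
\begin{enumerate}[(i)]
\item $q_t(\eta,B)\le\eps$ whenever $\mu(B)\le\delta$;
\item $\norm{q_t(\eta,\cdot)-q_t(\eta',\cdot)}_{\mathrm{TV}}\le\eps$ whenever $d_\infty(\eta,\eta')\le\delta$.
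\end{enumerate}
\end{theorem}

We also need one slow eigenvalue of TASEP. It is the one found in \cite{GS,GM}, and we include a proof of its existence.

\begin{lemma}\label{lem:bethe}
It holds $\gap(\cT)\le Cn^{-3/2}$.
\end{lemma}

\section{Examples}\label{sec:examples}

\subsection{Finite-range exclusion processes}

In Example~\ref{ex:aep}, $\cL=\sum_{x,z}p(z)\cT_{x,x+z}$. The column sum of $\cT_{x,y}$ at $\eta$ is $\eta_y-\eta_x$. Hence for $z\ge1$, the operators
\[
\cT_{x,x+z}-\sum_{y=x}^{x+z-1}\nabla_y\qquad\text{and}\qquad\cT_{x+z,x}+\sum_{y=x}^{x+z-1}\nabla_y
\]
are balanced, which gives (A) with $m=\sum_zzp(z)$. Since the support of $p$ generates $\Z$, a nearest-neighbour transposition is a product of boundedly many transpositions $(y,y+z)$ with $p(z)>0$. This gives (B) by the Cauchy--Schwarz inequality. Thus Theorems~\ref{thm:norm} and~\ref{thm:spec} apply.

\subsection{Speed change and disorder}

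To any generator satisfying (A) and (B) one may add
\[
\sum_xc_x(\eta)\bigl(f(\eta^{x,x+1})-f(\eta)\bigr),
\]
where the rates $c_x\ge0$ are uniformly bounded, depend on the sites within a fixed distance of $x$, and satisfy $c_x(\eta)=c_x(\eta^{x,x+1})$. Each summand is balanced, so (A) and (B) persist with the same $m$. The resulting process is in general not attractive, and the dependence of $c_x$ on $x$ is arbitrary. By Theorem~\ref{thm:spec}, the spectral gap changes only by a factor $1+o(1)$.

\subsection{Translation invariant lattice gases}

Let $\cG$ be a fixed Markov generator which is a local operator on $\{1,\dots,R\}$, $R\ge2$, and let $\cL$ be the sum of its translates. Its \emph{flux} is $j(\varrho)=\Ex_\varrho[\cG Y]$, where $Y=\sum_{y=1}^Ry\eta_y$ and $\Ex_\varrho$ refers to the Bernoulli product measure of density $\varrho$.

\begin{lemma}\label{lem:flux}
Suppose that the uniform measure on $\{0,1\}^{\Z_n}$ is invariant for all large $n$, and that $j(\varrho)=m\varrho(1-\varrho)$ for all $\varrho\in[0,1]$, with $m>0$. Then (A) holds.
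\end{lemma}

\section{Proofs for main results}\label{sec:proofs}

After a time change, we assume $m=1$.

\subsection{Proofs for Section~\ref{ssec:energy}}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For $u_t=P_tf-P'_tf$, the assumption gives
\[
\frac{\diff}{\diff t}\norm{u_t}^2=2\langle u_t,\cL'u_t\rangle+2\langle u_t,(\cL-\cL')P_tf\rangle
\le\frac K2\langle P_tf,-\cL P_tf\rangle=-\frac K4\frac{\diff}{\diff t}\norm{P_tf}^2 .
\]
This is the first claim. Now let $t=t_\rel(P')$, let $f\in L^2_0(\mu)$ be a unit vector, and put $x=\norm{P_tf}$. Then $x^2\le2e^{-2}+\frac K2(1-x^2)$, so $1-x^2\ge(1-2e^{-2})/(1+K/2)$. Iterating this bound $\lfloor4+2K\rfloor$ times gives the second claim.
\end{proof}

We record the consequences in our setting. Let $I_x=\{x,\dots,x+R+1\}$. A \emph{cell} at $x$ is a class $D$ of configurations in $S$ agreeing outside $I_x$. Nearest-neighbour exchanges inside $I_x$ make $D$ a connected graph of bounded size. Let $|f|_D$ be the sum of the absolute increments of $f$ along its edges, and put
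\begin{equation}\label{eq:O}
\mathcal O(g,f)\ =\ \frac1{|S|}\sum_x\sum_{D\text{ cell at }x}|g|_D\,|f|_D\ \le\ C\,\E(g)^{1/2}\E(f)^{1/2}.
\end{equation}
As $\cB_x$ is balanced, $\sum_D\bar g\,\cB_xf$ does not change when constants are added to $f$ and $g$. Therefore, also for complex functions,
\begin{equation}\label{eq:sector}
|\langle g,\cB f\rangle|\ \le\ C\,\mathcal O(g,f).
\end{equation}
By (B), Lemma~\ref{lem:energy} applies to $\cL$ and $\cT$ in either order. Thus
\begin{equation}\label{eq:energy}
\norm{P_tf-Q_tf}^2\ \le\ C\min\bigl(\norm f^2-\norm{P_tf}^2,\ \norm f^2-\norm{Q_tf}^2\bigr),
\end{equation}
and likewise for the adjoints.

By \cite[Theorem 1.1]{SS}, the total variation mixing time of TASEP is at most $Cn^2\min(k,n-k)^{-1/2}$. Interpolation between $L^1$ and $L^\infty$ gives
$\norm{Q_t|_{L^2_0(\mu)}}\le2\max_\eta\norm{q_t(\eta,\cdot)-\mu}_{\mathrm{TV}}^{1/2}$. Together with Lemma~\ref{lem:energy}, this yields
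\begin{equation}\label{eq:trel}
t_\rel(Q)\le Cn^{3/2}\qquad\text{and}\qquad t_\rel(P)\le Cn^{3/2}.
\end{equation}

\subsection{Proofs for Section~\ref{ssec:weak}}

Let $\hat S$ be the set of all labellings, ordered componentwise, and let $A(X)=\sum_{j=1}^kX_j$. Relabelling increases $A$ by $n$. A local operator acts on functions on $\hat S$ by rearranging the particles in its interval, and their periodic copies, without changing their order. If its row sums vanish, it preserves the finite-dimensional space $\mathcal V=\R A+\R^S$. For $F\in\mathcal V$, the gradients $\nabla_xF$ are functions on $S$, so $\E$ and $\mathcal O$ extend to $\mathcal V$. Such an $F$ is increasing if and only if $\nabla_xF\ge0$ for all $x$.

If $e^{s\cM}$ preserves the increasing functions in $\mathcal V$, then applying it to $\norm{\nabla f}_\infty A\pm f$ gives
\begin{equation}\label{eq:dom}
|\nabla_xe^{s\cM}f|\ \le\ \norm{\nabla f}_\infty\,\nabla_xe^{s\cM}A\qquad\text{for all }f\colon S\to\R .
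\end{equation}
It will therefore suffice to study the single function $A$.

\begin{lemma}\label{lem:patterns}
Let $a_+,a_-\ge0$ and $\cA=a_+\cT+a_-\cT^*$. Then $e^{s\cA}$ preserves the increasing functions in $\mathcal V$. If the bonds $\{x,x+1\}$ and $\{y,y+1\}$ are disjoint, then $\nabla_x\nabla_ye^{s\cA}A$ is non-negative for $a_+\ge a_-$, and non-positive for $a_+\le a_-$.
\end{lemma}

\begin{proof}
Consider the formal linear combinations of words
\[
\sa\ =\ 01-10,\qquad \sbb\ =\ a_+\,0\sa1-a_-\,1\sa0 .
\]
A \emph{pattern} is an arrangement of the symbols $0,1,\sa,\sbb$ around the ring, with $k$ particles in total. It has order one if it contains one $\sa$ and otherwise only letters $0,1$. It has order two if, besides letters, it contains either two symbols $\sa$ or one $\sbb$.

Expanding a pattern gives a signed combination of configurations. They have the same number of particles under each symbol, so a labelling of one determines labellings of all. A pattern of order one or two annihilates constants, and so defines a linear functional on $\mathcal V$. The patterns of order one are the evaluations of gradients. Those with two symbols $\sa$ are the evaluations of $\nabla_x\nabla_y$.

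The part of $\cA$ belonging to one bond acts on words by $10\mapsto a_+(01-10)$ and $01\mapsto a_-(10-01)$, and it annihilates $00$ and $11$. Marking the bond by a bar, we obtain
\begin{align*}
\sa|0&\mapsto a_+\,0\sa, & \sa|1&\mapsto a_-\,1\sa, & 0|\sa&\mapsto a_-\,\sa0, & 1|\sa&\mapsto a_+\,\sa1,\\
\sbb|0&\mapsto a_+^2\,0\sa\sa, & \sbb|1&\mapsto a_-^2\,1\sa\sa, & 0|\sbb&\mapsto a_-^2\,\sa\sa0, & 1|\sbb&\mapsto a_+^2\,\sa\sa1,
\end{align*}
and $\sa|\sa\mapsto\sbb$. The middle bond of $\sa$ or $\sbb$ multiplies that symbol by $-(a_++a_-)$. Each of the two other bonds inside $\sbb$ maps it to $a_+a_-\,\sa\sa$.

Hence the values of the patterns of a given order on $e^{s\cA}F$ solve a closed linear system of differential equations with non-negative off-diagonal coefficients. Such a system preserves non-negativity and non-positivity. Order one gives the first claim. On $A$, a pattern of order two takes the value $0$ or $a_+-a_-$, which gives the second.
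\end{proof}

\begin{lemma}\label{lem:fkg}
For all $z,r,s\ge0$, we have $\ 0\le\E(e^{r\cA_z^*}A,\,Q_sA)\le n$.
\end{lemma}

\begin{proof}
Let $G=e^{r\cA_z^*}A$ and $F=Q_sA$. Both are increasing, which gives the lower bound.

The event $E=\{\eta_0=1,\eta_1=0\}$ can be identified with the finite distributive lattice $\{X\in\hat S:X_0=0,\,X_1\ge2\}$. Comparable elements of this lattice are connected by rightward jumps across bonds disjoint from $\{0,1\}$. By Lemma~\ref{lem:patterns}, $\nabla_0F$ is increasing on $E$ and $\nabla_0G$ is decreasing. The FKG inequality \cite{FKG} for the uniform measure on $E$ gives
\[
\mu(\nabla_0G\,\nabla_0F\mid E)\ \le\ \mu(\nabla_0G\mid E)\,\mu(\nabla_0F\mid E).
\]
The function $F-A$ on $S$ is translation invariant, and $\mu(\cT(F-A))=0$. Hence $\mu(\nabla_0F\mid E)=1$, and the same holds for $G$. Summing over the $n$ bonds proves the claim.
\end{proof}

Since $A\notin L^2(\mu)$, we need a substitute for its correlation function. Let $\cC=\sum_x\cC_x$, where $\cC_x$ is a balanced local operator on $I_x$, and let $\cM=\cT+\cC$. Define
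\[
\E_\cC(G,F)\ =\ -\frac1{|S|}\sum_x\sum_{D\text{ cell at }x}\ \sum_{X\in D}\overline{G(X)}\,\cC_xF(X),
\]
where each cell is represented by one of its copies in $\hat S$. On $L^2(\mu)$ this equals $-\langle G,\cC F\rangle$. It depends only on increments, so it is well defined on $\mathcal V$.

For $\gamma\in\R$, let $e_\gamma=e^{i\gamma A}$. The space $e_\gamma L^2(\mu)$, with inner product $\mu(\bar GF)$, is preserved by local operators. On it, the adjoint of $\cM$ is again $\cM^*=\cT^*+\sum_x\cC_x^\top$. Set
\[
v_t(\cM)\ =\ \lim_{\gamma\to0}\gamma^{-2}\bigl(1-|\langle e_\gamma,e^{t\cM}e_\gamma\rangle|^2\bigr).
\]
The limit exists because the bracket is smooth and even in $\gamma$, and vanishes at $0$. If $\cM$ is a Markov generator, $v_t(\cM)$ is the stationary variance of the total displacement of all particles up to time $t$.

\begin{lemma}\label{lem:variance}
Let $\cM=\cT+\cC$ and $\cM'=\cT+\cC'$ be as above. Then
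\begin{equation}\label{eq:vdiff}
v_t(\cM)-v_t(\cM')\ =\ 2\int_0^t\E_{\cC-\cC'}\bigl(e^{(t-s)\cM'^*}A,\,e^{s\cM}A\bigr)\diff s .
\end{equation}
Moreover, both for $F_s=e^{s\cM}A$ and for $F_s=e^{s\cM^*}A$,
\begin{equation}\label{eq:venergy}
\int_0^t\bigl(\E(F_s)+2\E_\cC(F_s,F_s)\bigr)\diff s\ \le\ v_t(\cM).
\end{equation}
\end{lemma}

\begin{proof}
For $f,g\in e_\gamma L^2(\mu)$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
\langle g,(e^{t\cM'}-e^{t\cM})f\rangle\ =\ \int_0^t\E_{\cC-\cC'}\bigl(e^{(t-s)\cM'^*}g,\,e^{s\cM}f\bigr)\diff s .
\end{equation}
Take $f=g=e_\gamma$ and use $e^{s\cM}e_\gamma=1+i\gamma e^{s\cM}A+O(\gamma^2)$. The forms annihilate constants, so the terms of order $\gamma^2$ give \eqref{eq:vdiff}. In the same way, the left-hand side of \eqref{eq:venergy} is the limit of $\gamma^{-2}(1-\norm{e^{t\cM}e_\gamma}^2)$, or of its analogue for $\cM^*$. The Cauchy--Schwarz inequality concludes the proof.
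\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(i)]
The bound \eqref{eq:asep} follows from \eqref{eq:duhamel}, \eqref{eq:dom} and Lemma~\ref{lem:fkg}. Similarly, \eqref{eq:vdiff} gives
\begin{equation}\label{eq:vz}
0\ \le\ v_t(\cA_z)-v_t(\cT)\ \le\ 2znt .
\end{equation}

We next bound $v_t(\cA_z)$ for $z\ge1$. The total displacement is the sum of a martingale with variance at most $3znt$ and of $\int_0^tw(\eta_s)\diff s$, where $w=\sum_x\eta_x(1-\eta_{x+1})$. Let $\Phi=\sum d(n-d)\eta_x\eta_y$, where the sum runs over unordered pairs $\{x,y\}$ and $d$ is their distance. A direct computation gives
\[
\cS\Phi\ =\ -4\tbinom k2+2(n-1)\sum_x\eta_x\eta_{x+1}\ =\ -2(n-1)\bigl(w-\mu(w)\bigr).
\]
On $\{\eta_x=1,\eta_{x+1}=0\}$, the gradient $\nabla_x\Phi$ is a linear function of the other coordinates, with coefficients bounded by $n$ and summing to zero. Hence $\E(\Phi)\le Cn^4$.

For a stationary Markov chain and a centred function $u$, the variance of $\int_0^tu(\eta_s)\diff s$ is at most $Ct\langle u,(-\cL_{\mathrm{sym}})^{-1}u\rangle$, where $\cL_{\mathrm{sym}}$ is the symmetric part of the generator \cite[Lemma 2.4]{KLO}. Here $\cL_{\mathrm{sym}}=(z+\frac12)\cS$, so $v_t(\cA_z)\le Ct(zn+n^2/z)$. Choosing $z=\sqrt n$ in \eqref{eq:vz}, we get
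\begin{equation}\label{eq:v0}
v_t(\cT)\ \le\ Cn^{3/2}t .
\end{equation}
Finally, $\norm f^2-\norm{Q_tf}^2=\int_0^t\E(Q_sf)\diff s\le\norm{\nabla f}_\infty^2\,v_t(\cT)$ by \eqref{eq:dom} and \eqref{eq:venergy}. This proves \eqref{eq:shorttime}.
\end{proof}

In general $P_t$ does not preserve the order. We therefore embed $\cL$ in a family of operators, part of which does. Let $\cS_x$ be the symmetric exclusion generator restricted to the bonds inside $I_x$, and set
\[
\cH=\sum_x(e^{\cS_x}-I),\qquad \cM(\theta,\zeta)=\cT+\theta\cH+\zeta\cB .
\]
Then $\cM(0,1)=\cL$. The operators $e^{\cS_x}-I$ are balanced, so \eqref{eq:sector} also holds for $\cH$.

\begin{lemma}\label{lem:cone}
There is $c_0>0$ such that the following holds for $0<\theta<c_0$ and real $\zeta$ with $|\zeta|<c_0\theta$. For all $t\ge0$ and $f,g\colon S\to\R$,
\[
|\langle g,(e^{t\cM(\theta,\zeta)}-Q_t)f\rangle|\ \le\ Cn^{4/3}t\,\norm{\nabla f}_\infty\norm{\nabla g}_\infty .
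\]
\end{lemma}

\begin{proof}
Write $\cM=\cM(\theta,\zeta)=\cT+\cC$. We identify a nearest-neighbour edge $e$ in $S$ with a pattern of order one, and write $\nabla_eF$ for its value on $F$.

\emph{Step 1: $e^{s\cM}$ preserves increasing functions.} By the table in Lemma~\ref{lem:patterns} with $a_\pm=1$,
\[
\nabla_ee^{s\cS_x}F\ =\ \sum_{e'}N_s(e,e')\nabla_{e'}F\qquad\text{with }N_s\ge0 .
\]
Moreover, $N_s(e,e')\ge c$ for $s\in[\frac12,1]$ whenever $e'$ arises from $e$ by permuting the symbols that lie entirely inside $I_x$.

Let $F$ be increasing. If the symbol $\sa$ of $e$ lies inside $I_x$, then $e$ is an edge of a cell $D$ at $x$, and
\begin{equation}\label{eq:strict}
\nabla_ee^{s\cS_x}F\ \ge\ c|F|_D\qquad\text{for }s\in[\tfrac12,1],
\end{equation}
while $|\nabla_e\cB_xF|\le C|F|_D$. Otherwise $\sa$ is disjoint from $\{x+1,\dots,x+R\}$. Then $\nabla_e\cB_xF$ is a linear combination, with bounded coefficients, of values $\nabla_{e'}F$ with $N_1(e,e')\ge c$. In both cases $|\nabla_e\cB_xF|\le C\nabla_ee^{\cS_x}F$.

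For small $c_0$, the operator $\theta e^{\cS_x}+\zeta\cB_x$ therefore preserves increasing functions. So does $\cT+CnI$, again by the table. Hence so do $\cM+C'nI$ and $e^{s\cM}$.

\emph{Step 2: the form $\E_\cC$ is positive on increasing functions.} For increasing $F,G$ and a cell $D$ at $x$, \eqref{eq:strict} gives
\[
-\sum_DG\,(e^{\cS_x}-I)F\ =\ \int_0^1\sum_{e\text{ edge of }D}\nabla_eG\ \nabla_ee^{s\cS_x}F\diff s\ \ge\ c\,|G|_D|F|_D .
\]
For small $c_0$ it follows that $\E_\cC(G,F)\ge c\theta\,\mathcal O(G,F)$. For arbitrary functions, $|\E_\cC|\le C\theta\,\mathcal O$. Combining these two bounds with \eqref{eq:duhamel}, \eqref{eq:dom} and \eqref{eq:vdiff}, we obtain
\begin{equation}\label{eq:reduce}
|\langle g,(e^{t\cM}-Q_t)f\rangle|\ \le\ C\,\norm{\nabla f}_\infty\norm{\nabla g}_\infty\bigl(v_t(\cM)-v_t(\cT)\bigr).
\end{equation}

\emph{Step 3: comparison with ASEP.} Let $z\ge1$, $F_s=e^{s\cM}A$ and $G_s=e^{s\cA_z^*}A$. For small $c_0$, \eqref{eq:O} and \eqref{eq:venergy} give
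\[
\int_0^t\E(F_s)\diff s\le2v_t(\cM),\qquad\int_0^t\E(G_s)\diff s\le v_t(\cA_z)/z .
\]
Since $F_s$ and $G_{t-s}$ are increasing, $\E(G_{t-s},F_s)\ge0$. Hence, by \eqref{eq:vdiff},
\begin{align*}
v_t(\cM)-v_t(\cA_z)\ &=\ 2\int_0^t(\E_\cC-z\E)(G_{t-s},F_s)\diff s\\
&\le\ 2\int_0^t\E_\cC(G_{t-s},F_s)\diff s\ \le\ C\bigl(v_t(\cM)\,v_t(\cA_z)/z\bigr)^{1/2}.
\end{align*}
For large $z$ this yields $v_t(\cM)\le(1+Cz^{-1/2})v_t(\cA_z)$. By \eqref{eq:vz} and \eqref{eq:v0},
\[
v_t(\cM)-v_t(\cT)\ \le\ Ct\,(zn+z^{-1/2}n^{3/2}).
\]
Take $z=n^{1/3}$ and use \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(ii)]
Choose any sequences $t_n\le Ln^{3/2}$ and $f_n,g_n\in\cF_K$, and consider the entire functions
\[
\Theta_n(\theta,\zeta)\ =\ \langle g_n,(e^{t_n\cM(\theta,\zeta)}-Q_{t_n})f_n\rangle,\qquad(\theta,\zeta)\in\C^2 .
\]
For $\zeta\in[0,1]$, the operator $\cM(0,\zeta)$ is a convex combination of $\cT$ and $\cL$. Thus $\Re\langle f,-\cM(0,\zeta)f\rangle\ge c\,\E(f)$ by (B). By \eqref{eq:O} and \eqref{eq:sector}, the segment $\{0\}\times[0,1]$ has a connected open neighbourhood $\Omega\subset\C^2$, independent of $n$, on which $\cM(\theta,\zeta)$ is dissipative. Hence $|\Theta_n|\le2K^2$ on $\Omega$.

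By Lemma~\ref{lem:cone}, $|\Theta_n|\le CLK^2n^{-1/6}$ on a non-empty open subset of $\Omega\cap\R^2$. Montel's theorem and the identity theorem show that $\Theta_n\to0$ on all of $\Omega$, and in particular at $(0,1)$.
\end{proof}

\subsection{Proofs for Section~\ref{ssec:main}}

In this subsection we use Theorem~\ref{thm:feller} and Lemma~\ref{lem:bethe}, which are proved independently in Section~\ref{sec:proofstasep}. Let $T=n^{3/2}$.

\begin{lemma}\label{lem:compact}
For all $\tau,\eps>0$ there are $K,N$ such that the following holds for large $n$. If $t\ge\tau T$ and $f$ is real with $\norm f\le1$, then $Q_tf$ and $Q_t^*f$ are within $L^2$-distance $\eps$ of $\cF_K$. Moreover, there is an orthogonal projection $\Pi$ of rank at most $N$ such that $\norm{(I-\Pi)Q_t}\le\eps$ for all $t\ge\tau T$.
\end{lemma}

\begin{proof}
It suffices to obtain errors that are fixed multiples of $\eps$. By reflection, it suffices to treat $Q_t$.

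Split $q_{t/2}(\eta,\eta')$ into its minimum with $M\mu(\eta')$ and a remainder. For each $\eta$, the remainder is supported on a set of $\mu$-measure at most $1/M$. By Theorem~\ref{thm:feller}(i), its row sums are at most $\eps^2$ if $M$ is large. Its column sums are at most $1$, so its operator norm is at most $\eps$. Thus $Q_{t/2}f$ is within $\eps$ of a function $f_1$ with $|f_1|\le M$, and $Q_tf$ is within $\eps$ of $g=Q_{t/2}f_1$. By Theorem~\ref{thm:feller}(ii), there is $\delta>0$ such that $|g(\eta)-g(\eta')|\le\eps$ if $d_\infty(\eta,\eta')\le\delta$.

Interpolate the periodic profiles $j/k\mapsto(X_j-j/\rho)/\sqrt n$ linearly. By tightness of rescaled random walk bridges, they have a common modulus of continuity, independent of $n$, on a set $S'$ with $\mu(S')\ge1-\eps^2/M^2$. Hence there is $\delta'\in(0,1)$ such that $d_1\le\delta'$ implies $d_\infty\le\delta$ on $S'$. With $K=2M/\delta'$, the function
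\[
g'(\eta)\ =\ M\wedge\min_{\eta'\in S'}\bigl(g(\eta')+Kd_1(\eta,\eta')\bigr)
\]
belongs to $\cF_K$, and $|g'-g|\le\eps$ on $S'$. This gives the first claim.

Functions in $\cF_K$ are $K$-Lipschitz for $d_1$, because $n^{3/2}d_1$ is the graph distance on $S$. By tightness and the Arzel\`a--Ascoli theorem, $S$ can be partitioned into a set of measure at most $\eps^2/K^2$ and boundedly many sets of $d_1$-diameter at most $\eps/K$. The conditional expectation $\Pi$ given this partition approximates $\cF_K$ uniformly, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
By \eqref{eq:trel}, $\norm{P_t-Q_t}\le Ce^{-cL}$ for $t\ge LT$. So it suffices to consider $t\in[\tau T,LT]$ for fixed $L$. Let $\eps\in(0,1)$.

By Lemma~\ref{lem:compact}, \eqref{eq:energy} and \eqref{eq:shorttime}, there is $K$ such that $\norm{(P_s-Q_s)Q_r}\le2\eps+CK\sqrt{s/T}$ for all $r\ge\tau T/2$. The same holds for the adjoint semigroups. Hence there is $\delta\in(0,\tau/4)$ such that
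\begin{equation}\label{eq:layers}
\norm{P_{s'}Q_rP_s-Q_{s'+r+s}}\ \le\ C\eps\qquad\text{for }s,s'\le\delta T\text{ and }r\ge\tau T/2 .
\end{equation}

Let $f,g$ be real unit vectors, $N=\lceil\eps^{-2}\rceil$ and $u=\delta T/N$. For some $s\in\{u,2u,\dots,Nu\}$ we have $\norm{P_{s-u}f}^2-\norm{P_sf}^2\le\eps^2$. Then $\norm{P_sf-Q_uP_{s-u}f}\le C\eps$ by \eqref{eq:energy}. By Lemma~\ref{lem:compact}, $P_sf$ is within $C\eps$ of $\cF_{K'}$, where $K'$ does not depend on $f$ or $n$. Likewise, $P^*_{s'}g$ is within $C\eps$ of $\cF_{K'}$ for some $s'\le\delta T$. With $r=t-s-s'$, Theorem~\ref{thm:weak}(ii) and \eqref{eq:layers} give
\begin{align*}
\langle g,P_tf\rangle=\langle P_{s'}^*g,P_rP_sf\rangle
&=\langle P_{s'}^*g,Q_rP_sf\rangle+O(\eps)+o(1)\\
&=\langle g,Q_tf\rangle+O(\eps)+o(1),
\end{align*}
uniformly in $f$, $g$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
We begin with a general observation. Let $B_n,B'_n$ be contractions on finite-dimensional Hilbert spaces with $\norm{B_n-B'_n}\to0$. Suppose that for each $j$ and all large $n$, $B'_n$ is within $1/j$ of an operator $B_{n,j}$ whose rank is bounded in $n$. Choose an orthonormal basis that first spans the ranges of $B_{n,1}$ and $B_{n,1}^*$, then those of $B_{n,2}$ and $B_{n,2}^*$, and so on. In this basis, regard the operators as acting on $\ell^2$, extended by zero.

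By a diagonal argument, every subsequence has a further subsequence along which $B_n$ and $B'_n$ converge in norm to the same compact operator. The spectrum is upper semicontinuous, and isolated eigenvalues of finite algebraic multiplicity are stable \cite[Section IV.3]{Kato}. Therefore the spectral radii of $B_n$ and $B'_n$ differ by $o(1)$. So do the sums, over their spectra, of any continuous function vanishing near $0$.

By Theorem~\ref{thm:norm} and Lemma~\ref{lem:compact}, this applies to $P_T$ and $Q_T$ on $L^2_0(\mu)$. Thus $e^{-T\gap(\cL)}-e^{-T\gap(\cT)}\to0$. By \eqref{eq:trel} and Lemma~\ref{lem:bethe}, $c\le T\gap(\cT)\le C$. This proves the claims about $\gap(\cL)$ and $t_\rel(P)$.

Next, $1/\sing(\cL^{(2)})$ is the norm of $\int_0^\infty P_t\otimes P_t\diff t$ on $L^2_0(\mu\otimes\mu)$. By Theorem~\ref{thm:norm} and \eqref{eq:trel}, it differs from $1/\sing(\cT^{(2)})$ by $o(T)$. Since $\sing(\cT^{(2)})\le2\gap(\cT)$ by \cite{EL}, this completes (i).

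For (ii), take any real sequence $\theta_n$ and apply the observation to
\[
(1+i\theta_n-T\cL)^{-1}\ =\ \int_0^\infty e^{-(1+i\theta_n)\tau}P_{\tau T}\diff\tau
\]
and its analogue for $\cT$. The hypotheses again follow from Theorem~\ref{thm:norm} and Lemma~\ref{lem:compact}. The function $\lambda\mapsto\varphi(1-1/\lambda)$ is continuous and vanishes near $0$, so (ii) follows.
\end{proof}

\section{Proofs for TASEP}\label{sec:proofstasep}

\subsection{Bethe roots and the transition formula}

Encode a labelling by $b_j=X_j-j$. This sequence is non-decreasing, and $b_{j+k}=b_j+n-k$. We also regard $b$ as the \emph{path} consisting of the points $s_j=(j,b_j)\in\Z^2$. Let $|b|=\sum_{j=1}^kb_j$ and $\sigma=(1-\rho)/\rho$. The \emph{level} of a point $(j,l)$ is $y=l-\sigma j$. Thus $s_j$ has level $y_j=X_j-j/\rho$, which is $k$-periodic in $j$. We write $y_-(b)$ and $y_+(b)$ for the minimum and maximum of the $y_j$.

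For $w\in\C$, put
\[
p_w=-\frac w\rho,\quad r_w=\frac{1+w}{1-\rho},\quad c_w=\frac1{n(w+\rho)},\quad Z(w)=p_w^kr_w^{n-k},
\]
and let $\omega=\rho^k(1-\rho)^{n-k}$. Then $\rho p_w+(1-\rho)r_w=1$, and
\begin{equation}\label{eq:var}
\rho|p_w|^2+(1-\rho)|r_w|^2\ =\ 1+\frac{|w+\rho|^2}{\rho(1-\rho)} .
\end{equation}
The critical values of $Z$ are $0$ and $1$, and $|Z(-\rho+i\theta)|\ge(1+\theta^2)^{n/2}$ for real $\theta$. For $0<|\xi|<1$, the equation $Z(w)=\xi$ therefore has $n$ simple roots. They form a set $V$ of $k$ roots to the right of the line $\Re w=-\rho$, and a set $U$ of $n-k$ roots to its left. We have $|p_v|<1<|r_v|$ on $V$ and $|r_u|<1<|p_u|$ on $U$.

Let $\Gamma$ be the right-hand component of $\{|Z|=\varrho\}$, for some $\varrho\in(|\xi|,1)$. Let $\varphi$ be a linear combination of $w$ and $\log(1+w)$. Integrating $\varphi Z'/(Z-\xi)$ by parts over $\Gamma$ gives
\begin{equation}\label{eq:sumV}
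\sum_{v\in V}\varphi(v)=\sum_{l\ge1}\frac{\xi^l}l\Res_0\frac{\varphi'}{Z^l}
=\frac1{2\pi}\int_\R\varphi'(-\rho+i\theta)\log\Bigl(1-\frac{\xi}{Z(-\rho+i\theta)}\Bigr)\diff\theta .
\end{equation}

For a set $W$ of $k$ roots, let $\Psi_W(b)=\det[w^j(1+w)^{b_j}]_{1\le j\le k,\,w\in W}$. Raising $b_j$ by one adds $w$ times row $j$ to row $j$. If particle $j$ is blocked, the added row is a multiple of the cyclically next row. Hence
\begin{equation}\label{eq:eigen}
\cT\Psi_W\ =\ \Bigl(\sum_{w\in W}w\Bigr)\Psi_W\qquad\text{on }\hat S .
\end{equation}

Baik and Liu \cite[Section 5]{BL} proved that the transition function of TASEP on $\hat S$ is
\[
\hat q_t(b,b')\ =\ \oint\det\Bigl[\sum_{Z(w)=\xi}c_w\,e^{tw}\,w^{j-i+1}(1+w)^{b_j-b'_i}\Bigr]_{i,j=1}^k\,\frac{\diff\xi}{2\pi i\xi},
\]
where the contour is any circle around $0$. From now until Section~\ref{ssec:bethe}, we take $|\xi|=\frac12$. Define
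\[
h_w(j,l)=p_w^jr_w^l,\qquad\text{so that}\qquad|h_w(j,l)|=2^{-j/k}|r_w|^{y}.
\]
Let $\alpha(b)=[h_w(s_j)]_{j,w}$, $\beta(b)=[1/h_w(s_j)]_{w,j}$ and $E=\mathrm{diag}(c_we^{tw})$, where $1\le j\le k$ and $w$ runs over all roots. A subscript $V$ restricts to the roots in $V$. Finally, let $\bar b_j=b_{j-1}$. Extracting the powers of $\rho$ and $1-\rho$ from the determinant, and shifting the index $j$ cyclically, we get
\begin{equation}\label{eq:BL}
\hat q_t(b,b')\ =\ -\omega\oint(1-\rho)^{|\bar b|-|b'|}\det\bigl(\alpha(\bar b)E\beta(b')\bigr)\frac{\diff\xi}{2\pi i}.
\end{equation}

For $v\in V$ and $u\in U$, let $z_v=\sqrt n\,(1-\rho)\log|r_v|>0$ and $z_u=\sqrt n\,\rho\log|p_u|>0$. Set
\[
\Xi(w)\ =\ \Re(w+\rho)+\rho^2\log|p_w|-(1-\rho)^2\log|r_w| .
\]
On the roots, $\Xi(w)$ differs from $\Re w-(1-\rho)\log|r_w|$ by a constant.

\begin{lemma}\label{lem:roots}
Every root satisfies $c\le\sqrt n\,|w+\rho|\le C(1+z_w)$ and $|\log|r_w||\le C|w+\rho|$. At most $C(1+z^2)$ roots have $z_w\le z$. Moreover,
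\[
\pm n^{3/2}\,\Xi(w)\ \ge\ \tfrac23z_w^3-C(1+z_w),
\]
with the sign $+$ on $V$ and $-$ on $U$.
\end{lemma}

\begin{proof}
For a root, $\rho\log|p_w|+(1-\rho)\log|r_w|=-(\log2)/n$, and $|p_w|,|r_w|\in[c,C]$. This gives the bound on $\log|r_w|$. Let $e_2(x)=(e^{2x}-1)/2-x$. The right-hand side of \eqref{eq:var} is at most $1+2\rho e_2(\log|p_w|)+2(1-\rho)e_2(\log|r_w|)$, which gives the upper bound on $|w+\rho|$. The lower bound holds since $|\log Z(w)|\le Cn|w+\rho|^2$ near $-\rho$.

By \eqref{eq:var} and the inequality of means, $|Z(w)|\le\exp(Cn|w+\rho|^2)$ on $\C$. Also $|Z(-\rho)-\xi|\ge\frac12$. Jensen's formula now gives the counting bound.

Finally, $2\Re w=|1+w|^2-|w|^2-1$ implies
\[
\Xi(w)\ =\ (1-\rho)^2e_2(\log|r_w|)-\rho^2e_2(\log|p_w|).
\]
We have $e_2(x)\ge x^2+\frac23x^3$ for $x\ge0$, and $e_2(x)\le x^2$ for $x\le0$. With $\lambda=z_w/\sqrt n$, this gives $\pm\Xi(w)\ge\lambda^2+\frac23\lambda^3-(\lambda+(\log2)/n)^2$.
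\end{proof}

\subsection{A random walk on the cylinder}

Let $(Y_N)$ be the random walk on $\Z^2$ with steps $(1,0)$ and $(0,1)$, taken with probabilities $\rho$ and $1-\rho$. Let $\mathsf P$ be its transition operator and $g(s,s')$ its Green function. Every $h_w$ is harmonic for $\mathsf P$. Let $D_b=\{(j,l):l<b_j\}$. The walk can leave $D_b$ only by a vertical step onto the path $b$.

For two points $s,s'$ of a path, with $s'-s=(j,l)$, the binomial series gives
\[
\Res_0\frac{p_w^{-j}r_w^{-l}}{w(1+w)}\ =\ g(s,s').
\]
Indeed, both sides vanish if $j<0$, and otherwise $l\ge0$ and both equal $\binom{j+l}j\rho^j(1-\rho)^l$. Multiply the function on the left by $Z/(Z-\xi)$. Its residue at a root $v$ is then $c_vh_v(s)/h_v(s')$. Integrating over $\Gamma$ and over a small circle around $0$, and expanding in geometric series, we find
\begin{equation}\label{eq:green}
\sG(b):=\alpha_V(b)\,\mathrm{diag}(c_v)\,\beta_V(b)\ =\ \Bigl[\sum_{l\in\Z}\xi^lg(s_j,s_{i+lk})\Bigr]_{j,i=1}^k .
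\end{equation}
This is the Green matrix, restricted to the path, of the walk on the cylinder $\Z^2/(k,n-k)\Z$ with weight $\xi$ per winding.

Let $\pi_l=\binom{ln}{lk}\omega^l\asymp(ln)^{-1/2}$ and $\chi=\rho\sum_{l\ge1}\xi^l\pi_l/l$. Then $|\chi|\le Cn^{-1/2}$, and $\chi\ge cn^{-1/2}$ for $\xi=\frac12$. Since $\Res_0Z^{-l}=-\omega^l\binom{ln-2}{lk-1}$, formula \eqref{eq:sumV} gives
\begin{equation}\label{eq:sumv}
\sum_{v\in V}v\ =\ -(1-\rho)\chi+O(n^{-3/2}).
\end{equation}

\begin{lemma}\label{lem:loops}
Uniformly in the paths $b,b'$,
\[
\det\sG(b)=e^{\chi(y_+(b)-y_-(b))+O(1)},\qquad\frac{\Psi_V(b)}{\Psi_V(b')}=e^{\chi(y_-(b')-y_-(b))+O(1)} .
\]
The ratio is positive for $\xi=\frac12$. It equals $e^{O(\delta)}$ if $\max_j|b_j-b'_j|\le\delta\sqrt n$.
\end{lemma}

\begin{proof}
A rooted loop $\gamma$ on the cylinder with $l$ windings has length $ln$. Give it the mass $\mathfrak m(\gamma)=(\xi\omega)^l/(ln)$. We use the following identity \cite[Chapter 9]{LL}. For a walk killed outside $D$ and a finite set $F\subset D$, the determinant of the Green matrix on $F$ is the exponential of the total mass of the loops in $D$ that meet $F$. This holds for $\xi\in(0,1)$, where the weights are sub-Markovian, and it extends analytically to $|\xi|<1$. In particular,
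\[
\det\sG(b)\ =\ \exp\sum_\gamma\mathfrak m(\gamma)1_{\{\gamma\text{ meets }b\}}\ \ne\ 0 .
\]

Let $b^-$ be a path obtained by lowering $b_j$ by one, and let $s=(j,b_j-1)$. For $v\in V$, the function $h_v$ decays exponentially along $D_b$. By optional stopping, $h_v(s)$ is the expected value of $h_v$ at the exit point from $D_b$. This expresses row $j$ of $\alpha_V(b^-)$ through the rows of $\alpha_V(b)$. The coefficient of row $j$ is $1-\rho$ times the cylinder Green function of $D_b$ at $(s,s)$. Now $\Psi_V(b)$ is a constant multiple of $(1-\rho)^{|b|}\det\alpha_V(b)$. The loop identity and induction therefore give
\[
\Psi_V(b)/\Psi_V(b')\ =\ \exp\sum_\gamma\mathfrak m(\gamma)\bigl(1_{\{\gamma\subset D_{b'}\}}-1_{\{\gamma\subset D_b\}}\bigr).
\]
This proves positivity. For each sequence of steps, the two indicators differ for at most $k\max_j|b_j-b'_j|$ choices of the root, which proves the last claim.

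Every loop visits every column. Hence $1_{\{\gamma\subset D_b\}}$ equals the indicator that the root has level less than $y_-(b)$, unless $y_-(b)$ lies between the lowest and highest level of $\gamma$. The same holds for the indicator of ``$\gamma\subset D_b$ or $\gamma$ meets $b$'', with $y_+(b)$ in place of $y_-(b)$. The levels along a uniformly chosen loop of length $ln$ have expected range $O(\sqrt{ln})$. So the exceptional loops have absolute mass at most
\[
\sum_{l\ge1}2^{-l}\,\frac{\pi_l}{ln}\;Ck\sqrt{ln}\ \le\ C .
\]
Finally, the loops with a given root have mass $\chi/k$, and a level interval of length $y$ contains $ky+O(k)$ points of the cylinder. The two asymptotic formulas follow.
\end{proof}

For roots $w,w'$, let $\sK_b(w,w')=c_w\sum_{i,j}h_w(s_i)^{-1}\,(\sG(b)^{-1})_{ij}\,h_{w'}(s_j)$.

\begin{lemma}\label{lem:K}
For $v\in V$ and $u\in U$,
\[
|\sK_b(v,u)|\le C|r_u/r_v|^{y_-(b)},\qquad|\sK_b(u,v)|\le C|r_v/r_u|^{y_+(b)} .
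\]
For all $z,\eps>0$ there is $\delta>0$ such that, if $z_u,z_v\le z$ and $\max_j|b_j-\tilde b_j|\le\delta\sqrt n$, then
\[
|\sK_b(v,u)-\sK_{\tilde b}(v,u)|\ \le\ \eps\,|r_u/r_v|^{y_-(b)} .
\]
\end{lemma}

\begin{proof}
Let $e$ be the function on $\Z^2$ that vanishes off the path and satisfies $e(s_{i+lk})=\xi^l\sum_j(\sG(b)^{-1})_{ij}h_u(s_j)$. Let $\psi_b=\sum_{s'}g(\cdot,s')e(s')$. Then $(I-\mathsf P)\psi_b=e$, and $\psi_b=h_u$ on the path by \eqref{eq:green}. If $H$ is the hitting time of the path, the strong Markov property gives
\[
\psi_b(s)=\Ex_s[h_u(Y_H);H<\infty].
\]
In particular, $|\psi_b|\le|r_u|^{y_-(b)}$ in the columns $1,\dots,k$.

Let $\ell=1/|v+\rho|$ and $y_*=y_-(b)-2$. Choose a smooth function $\vartheta\colon\R\to[0,1]$ that equals $1$ above $y_*$ and $0$ below $y_*-\ell$, with $|\vartheta'|\le C/\ell$ and $|\vartheta''|\le C/\ell^2$. The function $\vartheta(y)/h_v$ is summable in each column, and its product with $\psi_b$ is a function on the cylinder. Summation by parts over the columns $1,\dots,k$ gives
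\[
\sK_b(v,u)\ =\ \sum_s\phi(s)\psi_b(s),\qquad\phi=c_v\,(I-\mathsf P^\top)\bigl(\vartheta(y)/h_v\bigr).
\]
Explicitly,
\[
\phi=\frac{c_v}{h_v}\Bigl(\vartheta(y)-\rho\vartheta(y+\sigma)-(1-\rho)\vartheta(y-1)+(v+\rho)\bigl(\vartheta(y+\sigma)-\vartheta(y-1)\bigr)\Bigr).
\]
The bracket is $O(\ell^{-2})$ because $\rho\sigma=1-\rho$. It is supported on $O(\ell)$ points per column, all of which lie in $D_b$ and have level $y_*+O(\ell)$. By Lemma~\ref{lem:roots}, $|\phi|\le C|r_v|^{-y_-(b)}/(n\ell)$. This proves the first bound. The second is proved in the same way, with $u$ and $v$ exchanged and with a cut-off equal to $1$ below $y_+(b)$.

For the last claim, let $\delta\le1$ and use one function $\phi$ for both paths, with $y_*=\min(y_-(b),y_-(\tilde b))-2$. Let $L$ be a positive integer and $N=Ln$. For $s$ in the support of $\phi$, optional stopping gives
\[
\psi_b(s)\ =\ h_u(s)-\Ex_s[h_u(Y_N);H>N]+\Ex_s[h_u(Y_H);N<H<\infty].
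\]
The first term does not depend on the path. The last is at most $e^{-cL}|r_u|^{y_-(b)}$ in modulus, because of the factor $2^{-j/k}$ in $|h_u|$. By \eqref{eq:var} and Lemma~\ref{lem:roots}, $\Ex_s|h_u(Y_N)|^2\le C(z,L)|r_u|^{2y_-(b)}$.

For a fixed sequence of steps, the events $\{H>N\}$ for $b$ and $\tilde b$ differ for at most $\delta\sqrt n$ starting points per column. Since $\ell\ge c\sqrt n/(1+z)$, the Cauchy--Schwarz inequality gives
\[
|\sK_b(v,u)-\sK_{\tilde b}(v,u)|\ \le\ \bigl(C(z)e^{-cL}+C(z,L)\sqrt\delta\bigr)|r_u/r_v|^{y_-(b)} .
\]
Choose first $L$ and then $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feller}}

Let $t=\tau n^{3/2}$ with $\tau\le1$. For an initial path $b$ and a final path $b'$, define
\[
\Delta\ =\ y_+(b')-y_-(\bar b)-(1-\rho)t,\qquad\text{where }y_-(\bar b)=y_-(b)-\sigma .
\]

\begin{lemma}\label{lem:kernel}
Fix $L\ge1$ and suppose $|\Delta|\le L\sqrt n/\tau$. Then $\hat q_t(b,b')\le\omega\exp(C(L)\tau^{-4})$. For every $\eps>0$ there is $\delta=\delta(\eps,\tau,L)>0$ such that $|\hat q_t(b,b')-\hat q_t(\tilde b,b')|\le\eps\omega$ whenever $\max_j|b_j-\tilde b_j|\le\delta\sqrt n$.
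\end{lemma}

\begin{proof}
Here constants may depend on $L$. Use \eqref{eq:green} to invert $\alpha_V(\bar b)$ and $\beta_V(b')$. The integrand in \eqref{eq:BL} then factorises as
\[
\frac{\Psi_V(\bar b)}{\Psi_V(b')}\,\det\sG(b')\;e^{t\sum_Vv}\ \cdot\ \det(I+\mathsf M\mathsf N),
\]
where $\mathsf M_{vu}=e^{-tv}\sK_{\bar b}(v,u)$ and $\mathsf N_{uv}=e^{tu}\sK_{b'}(u,v)$. By Lemma~\ref{lem:loops} and \eqref{eq:sumv}, the factor before the dot equals $e^{\chi\Delta+O(1)}$. Its modulus is at most $e^{C/\tau}$.

By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\det(I+\mathsf M\mathsf N)\ =\ \sum_{J\subset V,\ J'\subset U,\ |J|=|J'|}\det\mathsf M_{JJ'}\,\det\mathsf N_{J'J}.
\end{equation}
By Lemma~\ref{lem:K} and Hadamard's inequality, a term with $|J|=j$ has modulus at most
\[
(Cj)^j\prod_{v\in J}e^{-t\Xi(v)}|r_v|^{\Delta}\prod_{u\in J'}e^{t\Xi(u)}|r_u|^{-\Delta}.
\]
The counting bound in Lemma~\ref{lem:roots} gives $j^j\le e^jj!\le\prod_{v\in J}C(1+z_v^2)$. With the other bounds of that lemma, the term is at most
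\[
\prod_{w\in J\cup J'}\Omega_w,\qquad\Omega_w=\exp\bigl(-\tfrac23\tau z_w^3+C(1+z_w)/\tau\bigr).
\]
For a large constant $C'$, there are $O(\tau^{-2})$ roots with $z_w\le C'/\tau$, and they satisfy $\Omega_w\le\exp(O(\tau^{-2}))$. All other roots satisfy $\Omega_w\le e^{-z_w}$. Hence $\prod_w(1+\Omega_w)\le\exp(C\tau^{-4})$, which proves the first claim.

The same bounds hold for $\tilde b$ if $\delta\le1$. They show that the terms in \eqref{eq:CB} involving a root with $z_w>z$ have a total contribution that tends to zero as $z\to\infty$, uniformly in $n$. Boundedly many terms remain. These terms, and the factor before the dot, change arbitrarily little when $\delta$ is small, by the last claims of Lemmas~\ref{lem:loops} and~\ref{lem:K}.
\end{proof}

Relabelling shifts $y_+(b')$ by $1/\rho$, and $\omega=\pi_1/|S|$. Therefore, for $B\subset S$,
\begin{equation}\label{eq:count}
\omega\cdot\#\{\text{labellings $b'$ of elements of $B$ with }|\Delta|\le L\sqrt n/\tau\}\ \le\ CL\,\mu(B)/\tau .
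\end{equation}
It remains to show that $\Delta$ is likely to lie in this window when $b'=b(t)$ is the state of TASEP at time $t$.

\begin{lemma}\label{lem:tight}
There are $L,\tau_0>0$ such that $\P_b(|\Delta|>L\sqrt n/\tau)\le3\tau$ for all $b$ and all $\tau\in[n^{-1/4},\tau_0]$.
\end{lemma}

\begin{proof}
\emph{The lower tail.} Take $\xi=\frac12$. By \eqref{eq:eigen}, $\Ex_b[\Psi_V(b(t))/\Psi_V(b)]=e^{t\sum_Vv}$. By Lemma~\ref{lem:loops} and \eqref{eq:sumv}, this implies $\Ex_be^{-\chi\Delta}\le C$. Thus $\P_b(\Delta<-\sqrt n/\tau)\le Ce^{-c/\tau}$.

\emph{The upper tail for one particle.} We claim that for every $j$,
\begin{equation}\label{eq:fast}
\P_b\bigl(y_j(t)-y_-(b)-(1-\rho)t>C_1\sqrt n/\tau\bigr)\ \le\ C\exp(-c\tau^{-2/3}).
\end{equation}
We use two standard estimates for last passage percolation with independent standard exponential weights \cite[Lemmas 3.1 and 3.4]{SS}. In an $M\times N$ rectangle with $M\asymp N$, each of the following events has probability at most $Ce^{-cx}$: the passage time is less than $(\sqrt M+\sqrt N)^2-xM^{1/3}$; the geodesic moves further than $xM^{2/3}$ from the diagonal.

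Let $j_0$ satisfy $y_{j_0}=y_-(b)$. By periodicity, we may assume that $M=j_0-j$ satisfies $|M-\rho^2t|\le k$. Put $N=\lfloor(1-\rho)t-\sigma M+C_1n^2/t\rfloor$, and note that $n^2/t=\sqrt n/\tau$. A Taylor expansion at $t(\rho^2,(1-\rho)^2)$ shows that $(\sqrt M+\sqrt N)^2\ge t+n^2/t$ if $C_1$ is a large constant.

For $l>b_i$, the time at which $b_i(\cdot)$ reaches $l$ is an exponential waiting time plus the maximum of the corresponding times for $(i,l-1)$ and $(i+1,l)$. The waiting times are $(k,n-k)$-periodic and otherwise independent. On the event in \eqref{eq:fast}, $b_j(t)\ge b_{j_0}+N$. So the passage time across the rectangle $j<i\le j_0$, $b_{j_0}<l\le b_{j_0}+N$ is at most $t$. Its diagonal has direction $(-M,N)$, and within distance $cn$ of the diagonal the weights are independent. Couple them with independent weights on the whole rectangle. The two estimates, with $x\asymp\tau^{-4/3}$ and $x\asymp\tau^{-2/3}$ respectively, give \eqref{eq:fast}.

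\emph{The maximum over all particles.} Let $\cR_\tau$ be the set of configurations in which every arc of $l\le\tau^5n/\rho$ sites contains at most $\rho(l+\sqrt n)$ particles. This set grows as $\tau$ decreases, and it equals $S$ for $\tau\le cn^{-1/10}$. On an arc of at most $n/2$ sites, $\mu$ has bounded density with respect to the Bernoulli measure. The maximal form of Hoeffding's inequality therefore gives
\[
\mu(\cR_\tau^c)\ \le\ C\tau^{-5}\exp(-c\tau^{-5}).
\]
On $\cR_\tau$ we have $y_j\le y_i+\sqrt n$ for $0\le i-j\le\tau^5n$. So it suffices to apply \eqref{eq:fast} to $C\tau^{-5}$ labels. With $L=C_1+2$ and $\tau_0$ small, we get
\begin{equation}\label{eq:onR}
\P_b\bigl(\eta_t\in\cR_\tau,\ |\Delta|>L\sqrt n/\tau\bigr)\ \le\ \tau .
\end{equation}
Together with Lemma~\ref{lem:kernel} and \eqref{eq:count}, this gives
\[
q_s(\eta,B)\ \le\ \tau+\exp(C\tau^{-4})\,\mu(B)\qquad\text{for all }\eta\in S\text{ and }B\subset\cR_\tau .
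\]
This holds for $s=t$, and then for all $s\ge t$ by the Markov property.

Apply this bound with $\tau_i=2^{-i}\tau$ to $B=\cR_{\tau_i}\setminus\cR_{\tau_{i-1}}$. That set is empty unless $\tau_i\ge n^{-1/4}$. For small $\tau_0$, we obtain
\[
q_t(\eta,\cR_\tau^c)\ \le\ \sum_{i\ge1}\bigl(\tau_i+\exp(C\tau_i^{-4})\,\mu(\cR_{\tau_{i-1}}^c)\bigr)\ \le\ 2\tau .
\]
With \eqref{eq:onR}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feller}]
By the Markov property, both claims persist at later times. So we may assume $t=\tau n^{3/2}$ with $\tau\le\min(\tau_0,\eps/6)$. By Lemmas~\ref{lem:kernel} and~\ref{lem:tight} and by \eqref{eq:count},
\[
q_t(\eta,B)\ \le\ 3\tau+\exp(C\tau^{-4})\mu(B)\qquad\text{for all }B\subset S,
\]
which gives (i).

For (ii), take labellings $b,\tilde b$ that realise $d_\infty(\eta,\eta')$. The total variation distance is at most $\sum_{b'}(\hat q_t(b,b')-\hat q_t(\tilde b,b'))_+$. The terms with $|\Delta|>L\sqrt n/\tau$ contribute at most $3\tau$. For small $\delta$, the others contribute at most $\eps/2$, by Lemma~\ref{lem:kernel} and \eqref{eq:count}.
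\end{proof}

\subsection{Proof of Lemma~\ref{lem:bethe}}\label{ssec:bethe}

Let $W$ be a set of $k$ roots of $Z(w)=\xi$, where $\xi\ne0,1$. Relabelling multiplies $\Psi_W$ by
\[
\kappa(W)=-\omega\xi\prod_{w\in W}\frac{1+w}w,\qquad\text{and}\qquad\kappa(W)^k=\prod_{w\in W}(1+w)^n .
\]
The function $\Psi_W$ is not constant, since $\Psi_W(1,1,\dots,1)-\Psi_W(0,1,\dots,1)=\det[w^{j+1}]\ne0$. If $\kappa(W)=1$, then $\Psi_W$ is a function on $S$, and by \eqref{eq:eigen}, $\sum_Ww$ is a non-zero eigenvalue of $\cT$. We construct such a set $W$.

Let $\xi=-e^\nu$, where $\nu$ ranges over a large fixed rectangle $|\Re\nu|\le L$, $|\Im\nu|\le1$. Let $\varsigma=\sqrt{\rho(1-\rho)/n}$. For $|s|\le c\sqrt n$,
\begin{equation}\label{eq:gauss}
\log Z(-\rho+\varsigma s)\ =\ -s^2/2+O(|s|^3/\sqrt n).
\end{equation}
Recall also that $|Z(-\rho+i\theta)|\ge(1+\theta^2)^{n/2}$. For large $n$, it follows that $\Re(1-\xi/Z)\ge\frac12$ on the line $\Re w=-\rho$. So there are still $k$ roots to the right of this line, forming a set $V$, and the integral formula in \eqref{eq:sumV} remains valid by analytic continuation. As $\xi\to0$, $\kappa(V)\to1$. Hence $\kappa(V)=\exp(\rho^{-1}\sum_V\log(1+v))$.

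By \eqref{eq:gauss}, there are roots $v_1\in V$ and $u_1\notin V$, analytic in $\nu$, with
\[
v_1=-\rho+\varsigma\sqrt{2\pi i-2\nu}+O(1/n),\qquad u_1=-\rho-\varsigma\sqrt{-2\pi i-2\nu}+O(1/n),
\]
where the square roots are principal. Let $W=(V\setminus\{v_1\})\cup\{u_1\}$. By \eqref{eq:sumV}, an analytic branch of $n\varsigma\log\kappa(W)$ converges uniformly to
\[
\frac1{2\pi}\int_\R\log\bigl(1+e^{\nu-s^2/2}\bigr)\diff s-\sqrt{2\pi i-2\nu}-\sqrt{-2\pi i-2\nu}.
\]
This function is real on $\R$, and it tends to $\pm\infty$ as $\nu\to\pm\infty$. If $L$ is large, it has a zero inside the rectangle. By Hurwitz's theorem, $\kappa(W)=1$ for some $\nu=\nu_n$ in the rectangle.

For this $\nu$, we have $\prod_W|1+w|=1$. With $\varphi(w)=w-(1-\rho)\log(1+w)$, it follows that
\[
\Re\sum_{w\in W}w\ =\ \Re\sum_{v\in V}\varphi(v)+\Xi(u_1)-\Xi(v_1).
\]
Since $\Xi(w)=O(|w+\rho|^3)$ near $-\rho$, the last two terms are $O(n^{-3/2})$. For the first, use \eqref{eq:sumV} with $\varphi'(-\rho+i\theta)=i\theta/(1-\rho+i\theta)$, and substitute $\theta=\varsigma s$. By \eqref{eq:gauss}, the result is
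\[
\frac{i\varsigma^2}{2\pi(1-\rho)}\int_\R s\log\bigl(1+e^{\nu-s^2/2}\bigr)\diff s+O(n^{-3/2})\ =\ O(n^{-3/2}),
\]
because the integrand is odd. Thus $\gap(\cT)\le Cn^{-3/2}$.\qed

\section{Proofs for examples}\label{sec:proofsexamples}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Let $\gamma(\eta)$ be the column sum of $\cG-m\cT_{1,2}$ at $\eta$. By invariance, the translates of $\gamma$ sum to zero on every large ring. Expand $\gamma$ in the monomials $\prod_{y\in J}\eta_y$. The coefficients then sum to zero over each class of translates $J$. Hence $\gamma=\Phi_1-\Phi_0$, where $\Phi_0$ is a function of $\eta_1,\dots,\eta_{R-1}$ and $\Phi_1$ is the same function of $\eta_2,\dots,\eta_R$. By the assumption on the flux,
\[
0\ =\ \Ex_\varrho[(\cG-m\cT_{1,2})Y]\ =\ \Ex_\varrho[\gamma Y]\ =\ \Cov_\varrho\Bigl(\Phi_0,\sum_y\eta_y\Bigr)\ =\ \varrho(1-\varrho)\frac{\diff}{\diff\varrho}\Ex_\varrho\Phi_0 .
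\]
After subtracting a constant, $\Ex_\varrho\Phi_0=0$ for all $\varrho$. So $\Phi_0$ sums to zero over each class $D\subset\{0,1\}^{R-1}$ of configurations with a given number of particles.

Define a local operator by $\mathcal K_0(\eta,\eta')=\Phi_0(\eta')/|D|$ for $\eta,\eta'\in D$, and let $\mathcal K_1$ be its translate by one site. Then $\mathcal K_i$ has vanishing row sums and column sums $\Phi_i$. Thus $\cG-m\cT_{1,2}-\mathcal K_1+\mathcal K_0$ is balanced, and its translates sum to $\cL-m\cT$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACS} A.~Aggarwal, I.~Corwin and D.~Schmid. Periodic directed landscape. arXiv:2607.18104, 2026.

\bibitem{ADHR} F.~C.~Alcaraz, M.~Droz, M.~Henkel and V.~Rittenberg. Reaction-diffusion processes, critical dynamics, and quantum chains. \emph{Ann. Physics} 230 (1994).

\bibitem{BLL} J.~Baik, Y.~Liao and Z.~Liu. Periodic KPZ fixed point with general initial conditions. arXiv:2603.01964, 2026.

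\bibitem{BL} J.~Baik and Z.~Liu. Fluctuations of TASEP on a ring in relaxation time scale. \emph{Comm. Pure Appl. Math.} 71 (2018). arXiv:1605.07102.

\bibitem{BS} M.~Bal\'azs and T.~Sepp\"al\"ainen. Order of current variance and diffusivity in the asymmetric simple exclusion process. \emph{Ann. of Math.} 171 (2010).

\bibitem{Cha} S.~Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

\bibitem{DZ} D.~Dauvergne and L.~Zhang. Characterization of the directed landscape from the KPZ fixed point. Preprint, 2024.

\bibitem{EL} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

\bibitem{FKG} C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22 (1971).

\bibitem{GM} O.~Golinelli and K.~Mallick. Spectral gap of the totally asymmetric exclusion process at arbitrary filling. \emph{J. Phys. A} 38 (2005).

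\bibitem{GS} L.-H.~Gwa and H.~Spohn. Bethe solution for the dynamical-scaling exponent of the noisy Burgers equation. \emph{Phys. Rev. A} 46 (1992).

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{Kim} D.~Kim. Bethe ansatz solution for crossover scaling functions of the asymmetric XXZ chain and the Kardar--Parisi--Zhang-type growth model. \emph{Phys. Rev. E} 52 (1995).

\bibitem{KLO} T.~Komorowski, C.~Landim and S.~Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.

\bibitem{LL} G.~F.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{MQR} K.~Matetski, J.~Quastel and D.~Remenik. The KPZ fixed point. \emph{Acta Math.} 227 (2021).

\bibitem{QS} J.~Quastel and S.~Sarkar. Convergence of exclusion processes and the KPZ equation to the KPZ fixed point. \emph{J. Amer. Math. Soc.} 36 (2023).

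\bibitem{QV} J.~Quastel and B.~Valk\'o. $t^{1/3}$ superdiffusivity of finite-range asymmetric exclusion processes on $\Z$. \emph{Comm. Math. Phys.} 273 (2007).

\bibitem{SS} D.~Schmid and A.~Sly. Mixing times for the TASEP on the circle. arXiv:2203.11896. Numbering refers to the version of March 2022.

\bibitem{Set} S.~Sethuraman. An equivalence of $H_{-1}$ norms for the simple exclusion process. \emph{Ann. Probab.} 31 (2003).

\bibitem{Var} S.~R.~S.~Varadhan. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995).

\end{thebibliography}
\end{document}
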